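# Entropic Causal Inference: Exact Limits of Robustness to Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference orients a pair of categorical variables by assuming that the causal mechanism uses little hidden randomness. Compton, Kocaoglu, Greenewald and Katz [1] proved identifiability for random mechanisms without a latent confounder, and their experiments suggest that a low-entropy confounder does little harm. We determine how much confounding any method can tolerate. For every limiting shape of the cause distribution, we find the exact threshold on the entropy of the confounder. Below it, a single test recovers the direction from a linear number of samples. Above it, no method beats a coin flip in the worst case, even given the exact joint distribution. For a cause distribution drawn uniformly from the simplex, the threshold is about $1.64$ bits, regardless of the constant bound on the exogenous entropy. In this case we also characterize the sample complexity for $n$ states. It passes through infinitely many rates of the form $n^{1-1/k}$ as the confounder entropy approaches the threshold. The existing entropic criteria are far from these limits: a confounder with $O(\log(n)/n)$ bits reverses them.

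## 1 Introduction

Methods for telling cause from effect usually assume that no unobserved variable influences both. This assumption is hard to check, so it is important to know how badly it can fail before the direction is lost.

Entropic causal inference [2] studies the model $Y=f(X,E)$, where $X$ and $Y$ have $n$ states and $E$ is independent of $X$. Compton et al. [1] showed that the direction is identifiable for most functions $f$ if $H(E)=O(1)$ and $p(X)$ is sufficiently spread out. They also simulated a latent confounder $L$ and observed that a bit of $H(L)$ had about the same effect as a bit of $H(E)$. This suggests that their theorem might extend to all confounders of constant entropy.

A simple example shows that it does not. Give each row $x$ of an $n\times n$ table an independent Poisson number of balls with mean one. Pick a ball uniformly at random. Let $X$ be its row and $L$ its index within that row. A random function $Y=f(X,L)$ throws each ball into a random column. The cell loads are then independent and identically distributed, so the table has the same law as its transpose and says nothing about the direction. Yet there is no exogenous noise, and $H(L)$ is only about $1.36$ bits.

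The question is therefore quantitative: *how many bits of confounding are needed to hide the causal direction?* We answer it by showing that every way of hiding the direction must resemble this example. A random mechanism makes the entries of a typical column look like a Poisson process. The confounder has to make the rows look the same way, and the entropy it needs for this can be computed exactly. Our contributions are as follows.

- We find the exact threshold for every limiting profile of the cause (Theorem 1). One test attains all of these thresholds without knowing the profile.
- We determine the threshold for three classes of causes considered in [1]:

| Cause distribution | Threshold on $H(L)$ |
|---|---|
| Drawn uniformly from the simplex | $\theta^*\approx1.64$ bits |
| $(\rho,d)$-uniform, with $\rho>1$ fixed and $d\le1/4$ | $\Theta(d^2\log(1/d))$ |
| $\max_xp(x)/\min_xp(x)\le\rho$, with $\rho>1$ fixed | $\log\log n\pm O(1)$ |

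- For the first class, we prove matching upper and lower bounds on the number of samples (Theorem 3). At $\varepsilon$ bits below the threshold, $n^{1-O(\sqrt\varepsilon)}$ samples are necessary.
- We show that a confounder of vanishing entropy reverses all three criteria of [1, 2] (Proposition 1).

**Notation:** $\log$ has base 2, $h$ is the binary entropy function, and $\mathrm{TV}$ is total variation distance. *With high probability* means with probability tending to one as $n\to\infty$. A *partition* $\lambda=(\lambda_1,\dots,\lambda_v)$ is a finite multiset of positive integers, possibly empty. We write $|\lambda|=\sum_s\lambda_s$, $\lambda!=\prod_s\lambda_s!$ and $\mathrm{aut}(\lambda)=\prod_jk_j!$, where $k_j$ is the number of parts equal to $j$.

## 2 Related Work

Kocaoglu et al. [2] introduced the entropic framework and connected it to minimum entropy couplings. The closest work to ours is [1], from which we take the view of a random mechanism as a balls-and-bins process. Its best sample bound is $O(n^2\log n)$. A later paper [3] allows $H(E)=o(\log\log n)$, weakens the condition on the cause, and treats larger graphs. The theorems of both papers exclude latent confounders.

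Low-entropy confounders have been studied for two other tasks: distinguishing causation from pure confounding [4], and bounding causal effects when the direction is known [5]. Chalupka et al. [6] classify confounded pairs with a neural network trained on Dirichlet priors. We know of no earlier threshold for recovering the direction under confounding in the entropic model.

Several of our tools are classical. For the simplex, our hard instance is a Dirichlet distribution on the joint table. Its indifference to direction is the likelihood equivalence of Heckerman et al. [7]. Its description by ranked Poisson points, and the compactification of ranked sequences that we use, go back to Kingman [8, 9]. Fingerprints and moment matching are standard in distribution testing [10, 11]. What is new is the least confounder entropy that produces such a symmetry, together with the proof that no smaller confounder can hide the direction.

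## 3 Identifiability with a Latent Confounder

A *model* consists of a joint distribution $p(X,L)$ and a distribution $p(E)$. Here $X\in[n]$, the variables $L$ and $E$ take countably many values, and $E$ is independent of $(X,L)$. The effect is
$$Y=f(X,L,E),$$
where the values of $f$ are drawn independently and uniformly from $[n]$ after the model is fixed. If $L$ is constant, this is the setting of [1].

A *test* receives the matrix $p(x,y)$, or samples from it, and outputs a direction. Its *error* on a model is the probability of a wrong answer when a fair coin decides whether the names $X$ and $Y$ are exchanged. This probability includes the choice of $f$ and the samples. A test *succeeds* on a sequence of models if its error tends to zero.

The main theorem of [1] uses the following condition.

**Assumption 1** ($(\rho,d)$-uniformity [1]). *At least $dn$ states $x$ satisfy $\rho^{-1/2}\le np(x)\le\rho^{1/2}$.*

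Let $\mathrm{MEC}(Y|X)$ be the least entropy of a coupling of the conditionals $p(Y|x)$. The criteria of [1, 2] score the direction $X\to Y$ by $\mathrm{MEC}(Y|X)$, by $H(X)+\mathrm{MEC}(Y|X)$, or by $\max_xH(Y|X=x)$. They choose the direction with the smaller score. None of them tolerates a constant amount of worst-case confounding.

**Proposition 1.** *Let $p(X)$ satisfy Assumption 1 with constants $\rho,d$, and let $E$ be constant. There is a confounder with $H(L)=O(\log(n)/n)$ for which, with high probability, all three criteria output $Y\to X$.*

We now define the best possible threshold. The *profile* $\mu_n$ of the cause is the empirical distribution of the $n$ numbers $np(x)$. It has mean one. Hence every sequence of profiles has a weakly convergent subsequence, and the limit has mean at most one.

**Definition 1** (Confounding threshold). *Let $\mu$ be a distribution on $[0,\infty)$ with mean at most one. Suppose that $\mu$ is the law of $\sum_iJ_i$, where $J_1\ge J_2\ge\cdots$ are the points of a Poisson process on $(0,\infty)$, padded with zeros. Set*
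$$r_i=\mathbb EJ_i\quad(i\ge2),\qquad r_1=1-\sum_{i\ge2}r_i,\qquad \theta(\mu)=H(r).$$
*If $\mu$ has no such representation, set $\theta(\mu)=\infty$.*

By the Lévy–Khintchine formula, the representation exists exactly when $\mu$ is infinitely divisible with no drift, and the intensity of the process is then unique.

**The Scatter Test:** Fix $t>0$, draw $\mathrm{Poi}(tn)$ samples, and form the $n\times n$ table of counts. The *fingerprint* of a row or column is the partition formed by its nonzero entries.

1. Let $P_{\rm row}$ and $P_{\rm col}$ be the empirical distributions of the $n$ row fingerprints and the $n$ column fingerprints.
2. Let $C_j$ be the number of cells with count $j$. Let $\Pi$ be the law of a partition in which the numbers of parts equal to $j=1,2,\dots$ are independent $\mathrm{Poi}(C_j/n)$ variables.
3. Output $X\to Y$ if $\mathrm{TV}(P_{\rm col},\Pi)<\mathrm{TV}(P_{\rm row},\Pi)$, and $Y\to X$ otherwise.

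In words, the effect is the variable over whose states the observed cells appear to have been scattered at random. Each distance is a sum $\sum_\lambda(P(\lambda)-\Pi(\lambda))_+$ over observed fingerprints, so the test takes near-linear time.

**Theorem 1** (Exact threshold). *Let $\mu$ be a distribution on $[0,\infty)$ with mean at most one.*

*(a) For every fixed $t>0$, the scatter test succeeds on every sequence of models with $\mu_n\to\mu$, $H(E)=O(1)$ and $\limsup H(L)<\theta(\mu)$.*

*(b) If $\theta(\mu)<\infty$, there are random models with constant $E$ such that $\mu_n\to\mu$ in probability, $H(L)\le\theta(\mu)+o(1)$ with high probability, and the random matrix $p(x,y)$ has exactly the same law as its transpose.*

In part (b), every test has average error exactly $1/2$. So for every test, there is a deterministic sequence of models with the stated profile and entropy on which its error is at least $1/2-o(1)$.

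We next evaluate the threshold. Let $\mathcal C(\theta,c)$ be the class in which $p(X)$ is drawn uniformly from the simplex, and $p(L|X)$ and $p(E)$ are then chosen in any way, possibly at random, subject to $H(L)\le\theta$ and $H(E)\le c$. Put $\Lambda(a)=\int_a^\infty e^{-s}s^{-1}ds$ and
$$G_i=\int_0^\infty e^{-a-\Lambda(a)}\frac{\Lambda(a)^{i-1}}{(i-1)!}\,da,\qquad \theta^*=\sum_{i\ge1}G_i\log\frac1{G_i}.$$
The number $G_i$ is the limiting expected fraction of a random permutation that lies in its $i$-th longest cycle [12]. The sequence begins $0.6243,\ 0.2096,\ 0.0883,\ 0.0403$ [12, 13], and numerically $\theta^*\approx1.64$.

**Corollary 1.** *Fix $c\ge0$. If $\theta<\theta^*$, the scatter test succeeds on $\mathcal C(\theta,c)$. If $\theta>\theta^*$, there is a member of $\mathcal C(\theta,c)$ on which every test has error at least $1/2-o(1)$.*

**Corollary 2.** *Under Assumption 1 and $H(E)=O(1)$, the scatter test succeeds if $\limsup H(L)<h\big(d^2/(28\sqrt\rho)\big)$. There is an absolute constant $C$ such that, for $\rho>1$ and $d\le1/4$, no test succeeds on all $(\rho,d)$-uniform models with constant $E$ and $H(L)\le Cd^2\log(1/d)$.*

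If the probabilities of the cause have bounded ratio, every limiting profile has $\theta(\mu)=\infty$. The next theorem gives the rate at which the threshold grows.

**Theorem 2** (Bounded ratio). *For every $\rho>1$ there is a constant $C$ with the following properties.*

*(a) If $\max_xp(x)\le\rho\min_xp(x)$ and $H(L)+H(E)\le\log\log n-C$, then $\max_yp(y)>\rho\min_yp(y)$ with high probability. The two marginals therefore determine the direction.*

*(b) There are random models with constant $E$ for which $p(x,y)$ has the same law as its transpose and, with high probability, $\max_xp(x)\le\rho\min_xp(x)$ and $H(L)\le\log\log n+C$.*

**Proof Sketch of Theorem 1.** The full proof is in Appendices A and B.

1. Each value of $(X,L,E)$ is a ball thrown into a uniform column. Hence $P_{\rm col}$ is close to $\Pi$.
2. If $P_{\rm row}$ is also close to $\Pi$, the masses of the balls in a typical row form a Poisson process.
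3. Independent noise splits every mass in the same proportions, which is impossible in a Poisson process. So the process must come from $L$ alone.
4. The row sums determine the process. Labelling its points by rank costs the least entropy, which gives $H(L)\ge\theta(\mu)-o(1)$.
5. Conversely, independent Poisson rows labelled by rank give a table whose law is symmetric.

## 4 Confounding with a Finite Number of Samples

Theorem 1 shows that $tn$ samples suffice below the threshold, for every $t>0$. Can the exponent be reduced? It can, by an amount that depends on how many moments of a Poisson process the confounder can imitate.

For a nonnegative summable family $a=(a_i)$ and a partition $\lambda$, let
$$m_\lambda(a)=\sum_{i_1,\dots,i_v\text{ distinct}}a_{i_1}^{\lambda_1}\cdots a_{i_v}^{\lambda_v}.$$
The points of a Poisson process satisfy
$$\mathbb E\,m_\lambda=\prod_{s=1}^v\mathbb E\,m_{(\lambda_s)}.\tag{1}$$

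**Definition 2.** *Fix $c\ge0$. Consider a random sequence $a_1\ge a_2\ge\dots\ge0$ with $\sum_ia_i\sim\mathrm{Exp}(1)$, and a fixed distribution $\eta$ with $H(\eta)\le c$. Call the pair $k$-feasible if the family $(a_i\eta_j)_{i,j}$ satisfies (1) for all $|\lambda|\le k$. Let $\theta_k$ be the infimum of $H(\mathbb Ea_1,\mathbb Ea_2,\dots)$ over $k$-feasible pairs.*

**Theorem 3** (Sample complexity). *Fix $c\ge0$. We have $0=\theta_1\le\theta_2\le\cdots$ and $\theta_k\to\theta^*$. Moreover, $\theta_k\le\theta^*-\kappa/k^2$ for an absolute constant $\kappa>0$. For every $k\ge2$:*

*(a) If $\theta<\theta_k$ and $N/n^{1-1/k}\to\infty$, there is a test with $N$ samples that succeeds on $\mathcal C(\theta,c)$.*

*(b) If $\theta>\theta_{k-1}$ and $N/n^{1-1/k}\to0$, there is a member of $\mathcal C(\theta,c)$ on which every test with $N$ samples has error at least $1/2-o(1)$.*

The sample complexity is therefore of order $n^{1-1/k}$ for $\theta\in(\theta_{k-1},\theta_k)$, and infinitely many of these intervals are nonempty. Taking $k=\lceil\sqrt{\kappa/\varepsilon}\,\rceil$ in part (b) gives the following.

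**Corollary 3.** *For $0<\varepsilon<\kappa$, a test that succeeds on $\mathcal C(\theta^*-\varepsilon,c)$ needs $\Omega\big(n^{1-\sqrt{\varepsilon/\kappa}}\big)$ samples.*

In particular, the sample size in Theorem 1(a) cannot be replaced by $n^{1-\delta}$ for any fixed $\delta>0$.

## 5 Discussion

Our negative results use worst-case confounders, so they do not contradict the simulations of [1]. There the conditionals $p(X|l)$ are drawn independently and uniformly from the simplex, and such confounders are much easier to handle. For a fixed distribution $p(L)$ with finite support, a typical rescaled row converges to $(p(l)\xi_l)_l$, with independent $\xi_l\sim\mathrm{Exp}(1)$. This violates (1), because $\mathbb Em_{(1,1)}=1-\sum_lp(l)^2<1$. The proof of Theorem 1(a) then shows that the scatter test succeeds whatever the value of $H(L)$.

In the worst case, however, noise and confounding are not interchangeable. For a cause drawn from the simplex, any constant amount of noise is harmless, while $1.65$ bits of confounding can erase the direction.

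Our results are asymptotic and use the uniform measure on mechanisms. The positive parts of Theorems 1 and 3 rely on compactness and give no explicit bound on how large $n$ must be. We have not found the $\theta_k$ in closed form, and we do not claim that the gap $\kappa/k^2$ has the optimal order.

## 6 Conclusion

We determined how far identifiability for random mechanisms extends to latent confounders. The limit is the entropy needed to turn the rows of the joint table into Poisson processes. A simple test reaches this limit, no test passes it, and the exponent of the sample complexity tends to one as it is approached.

# Supplementary Material

## A Rows and Poisson Laws

We use three standard facts about a Poisson process $(J_i)$ with intensity $\nu$ [14].

- *Mecke formula.* For nonnegative $g_s$, the sum of $\prod_sg_s(J_{i_s})$ over distinct indices has mean $\prod_s\int g_s\,d\nu$.
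- *Exponential formula.* $\mathbb E\exp\sum_ig(J_i)=\exp\int(e^g-1)\,d\nu$ whenever $g$ has constant sign or $e^g-1$ is $\nu$-integrable. This identity for all $g\le0$ characterizes the process.
- *Colouring.* Giving the points independent uniform colours in $[n]$ produces $n$ independent Poisson processes of intensity $\nu/n$.

**The space of rows.** Let $\mathcal Z$ be the set of $z=(w;a_1,a_2,\dots)$ with $a_1\ge a_2\ge\dots\ge0$ and $\sum_ia_i\le w$, under coordinatewise convergence. Each set $\{w\le M\}$ is compact. We call the nonzero $a_i$ *atoms* and $b=w-\sum_ia_i$ the *dust*.

Put $S_1=w$ and $S_j=\sum_ia_i^j$ for $j\ge2$. These functions are continuous because $a_i\le w/i$. They separate points, since $a_1=\lim_jS_j^{1/j}$ and the later atoms can be recovered in turn.

We extend $m_\lambda$ to $\mathcal Z$ by cutting the dust into many equal atoms and passing to the limit. This gives
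$$m_\lambda(z)=\sum_{D\subseteq\{s:\lambda_s=1\}}b^{|D|}\,m_{\lambda\setminus D}(a),\qquad 0\le m_\lambda\le w^{|\lambda|},\qquad m_{(j)}=S_j,$$
where $\lambda\setminus D$ omits the parts indexed by $D$ and $m_\emptyset=1$. The product $S_jm_\lambda$ equals $m_{(\lambda,j)}$ plus the $v$ terms obtained by adding $j$ to one part of $\lambda$. By induction, the $m_\lambda$ with $|\lambda|=q$ span the same space as the products $S_{j_1}\cdots S_{j_v}$ with $\sum_s j_s=q$. In particular, each $m_\lambda$ is continuous.

A law on $\mathcal Z$ is *Poisson* if its dust is constant and its atoms form a Poisson process. The distribution of $w$ determines such a law, by uniqueness in the Lévy–Khintchine formula. By the Mecke formula, Poisson laws satisfy (1).

Define
$$\Phi_t(z,\lambda)=\frac{e^{-tw}\,t^{|\lambda|}\,m_\lambda(z)}{\lambda!\,\mathrm{aut}(\lambda)}.\tag{2}$$
If $z$ has no dust, this is the probability that the nonzero values among independent $\mathrm{Poi}(ta_i)$ variables form $\lambda$. It is bounded and continuous in $z$.

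Finally, any law $P$ on partitions with independent Poisson multiplicities satisfies, for every nonempty $\lambda$,
$$\mathrm{aut}(\lambda)\,P(\lambda)\,P(\emptyset)^{v-1}=\prod_{s=1}^vP\big((\lambda_s)\big).\tag{3}$$

**Lemma 1.** *A law $Q$ on $\mathcal Z$ is Poisson if, for some $t>0$, either of the following holds:*

*(i) $\mathbb E_Qe^{tw}<\infty$ and $Q$ satisfies (1) for every $\lambda$;*

*(ii) $P(\lambda)=\mathbb E_Q\Phi_t(z,\lambda)$ satisfies (3) for every nonempty $\lambda$.*

*Proof.* (i) Let $Q'$ be the Poisson law whose intensity is the mean counting measure of the atoms under $Q$, and whose dust is the mean dust under $Q$. Each $S_j$ has the same mean under $Q$ and $Q'$. By (1), so does each $m_\lambda$, and hence each polynomial in the $S_j$.

A finite measure on $[0,\infty)$ with an exponential moment is determined by its moments. Let $F$ be a monomial in the $S_j$, so that $F$ is bounded by a power of $w$. The measures $A\mapsto\mathbb E[F\,1_{w\in A}]$ under $Q$ and $Q'$ have equal moments, and the first has an exponential moment. They therefore coincide. Thus the restrictions of $Q$ and $Q'$ to $\{w\le M\}$ agree on all polynomials in the $S_j$. By Stone–Weierstrass these restrictions are equal. Let $M\to\infty$.

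(ii) Let $d\tilde Q=e^{-tw}dQ/P(\emptyset)$. Substituting (2) into (3) shows that $\tilde Q$ satisfies (1). Also $\mathbb E_{\tilde Q}e^{tw}<\infty$. By (i), $\tilde Q$ is Poisson with some intensity $\tilde\nu$. So the dust is constant under $Q$ as well, and the exponential formula gives $\int(e^{ta}-1)\,d\tilde\nu<\infty$. For $g\ge0$ vanishing near zero, the same formula gives
$$\mathbb E_Q\,e^{-\sum_ig(a_i)}=\exp\int\big(e^{ta-g(a)}-e^{ta}\big)\,d\tilde\nu(a).$$
By monotone convergence this holds for all $g\ge0$. Hence $Q$ is Poisson with intensity $e^{ta}\tilde\nu(da)$. ∎

**The effect of noise.** For a distribution $\eta_1\ge\eta_2\ge\cdots$, let $z\otimes\eta$ have total $w$ and atoms $a_i\eta_j$, sorted. Write $Q\otimes\eta$ for its law when $z\sim Q$. We have $S_j(z\otimes\eta)=S_j(z)\sum_i\eta_i^j$. Since the $S_j$ separate points and the sets $\{w\le M\}$ are compact, $z\otimes\eta$ is jointly continuous in $z$ and $\eta$.

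**Lemma 2.** *If $Q\otimes\eta$ is Poisson, then $Q=Q\otimes\eta$.*

*Proof.* Let $\nu$ be the intensity. If $\nu=0$, then $z$ has no atoms almost surely, and $z\otimes\eta=z$. Otherwise choose $u>0$ with $\nu[u,\infty)>0$. Suppose that $\beta=\eta_2/\eta_1>0$. The second atom of $z\otimes\eta$ is always at least $\beta$ times the first. But the atoms are summable, so $\nu[\beta u,\infty)<\infty$. With positive probability, the process therefore has exactly one point in $[u,\infty)$ and none in $[\beta u,u)$. This is a contradiction, so $\eta=(1,0,\dots)$. ∎

**The entropy of a row law.** A nonincreasing distribution $\pi$ has $\pi_i\le1/i$. Therefore
$$H(\pi)\ge\sum_i\pi_i\log i,\qquad \sum_{i>K}\pi_i\le\frac{H(\pi)}{\log K}.\tag{4}$$
By (4) and Fatou's lemma, the nonincreasing distributions with entropy at most $c$ form a compact set.

Suppose also that $r$ is a distribution with $\sum_{i>K}\pi_i\ge\sum_{i>K}r_i$ for all $K$. Since $\log(1/\pi_i)$ is nondecreasing, this and Gibbs' inequality give
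$$H(\pi)\ge\sum_ir_i\log\frac1{\pi_i}\ge H(r).\tag{5}$$

Let $Q$ be a law with $\mathbb E_Qw\le1$. Set $R(Q)=\infty$ if the dust is positive with positive probability. Otherwise set $R(Q)=H(r)$, where $r_i=\mathbb E_Qa_i$ for $i\ge2$ and $r_1=1-\sum_{i\ge2}r_i$. The vector $r$ is nonincreasing. If $Q$ is Poisson and $w\sim\mu$, then $R(Q)=\theta(\mu)$.

Given a model, let $z_x\in\mathcal Z$ have total $w_x=np(x)$ and atoms $np(x,l)$. Let $Q_n$ be the empirical law of $z_1,\dots,z_n$.

**Lemma 3.** *We have $R(Q_n)\le H(L)$. Moreover, $R$ is lower semicontinuous under weak convergence.*

*Proof.* In each row, the $K$ most likely values of $L$ carry at most the mass of the $K$ largest entries of that row. So (5) applies with $\pi$ the sorted law of $L$, which proves the first claim.

For the second claim, let $Q^{(j)}\to Q$ with $R(Q^{(j)})\to R_0<\infty$. Along a subsequence, the associated vectors $r^{(j)}$ converge to a distribution $\pi$ with $H(\pi)\le R_0$. For $K\ge1$, the function $w-a_1-\dots-a_K$ is continuous and nonnegative. Hence
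$$\sum_{i>K}\pi_i=\lim_j\mathbb E_{Q^{(j)}}(w-a_1-\dots-a_K)\ge\mathbb E_Q(w-a_1-\dots-a_K).$$
Letting $K\to\infty$ shows that $Q$ has no dust. Now (5) gives $R(Q)\le H(\pi)\le R_0$. ∎

## B Proof of Theorem 1

### Part (a)

We show that the strict inequality in the test holds with high probability. Exchanging the names only exchanges the two distances, so this suffices.

Call each value of $(X,L,E)$ a *ball*. The numbers of samples of the balls are independent Poisson variables, and they are independent of $f$. Let $N$ be their sum. A ball is *seen* if its count is positive. Let $B_j$ be the number of balls with count $j$.

**Step 1. Cells can be replaced by balls.** A *merge* is a pair of seen balls in the same row that $f$ sends to the same column. Let $V$ be the number of distinct values of $(L,E)$ in the sample. By (4),
$$\mathbb EV\le\sqrt n+tn\,\frac{H(L)+H(E)}{\log\sqrt n}=o(n).$$
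Given the counts, the expected number of merges is at most $NV/n$. So there are $o(n)$ merges with high probability.

Each merge affects one row and one column, and $\sum_j|B_j-C_j|$ is at most three times the number of merges. We may therefore form the fingerprints from the counts of balls instead of cells, and use $B_j$ instead of $C_j$ in $\Pi$. With high probability, this changes $P_{\rm row}$, $P_{\rm col}$ and $\Pi$ by $o(1)$ in total variation.

**Step 2. The columns are close to $\Pi$.** Condition on the counts, and assume $N\le2tn$, which holds with high probability. The multiplicities in a given column are independent $\mathrm{Bin}(B_j,1/n)$ variables. Since $\mathrm{TV}(\mathrm{Ber}(1/n),\mathrm{Poi}(1/n))\le n^{-2}$, the law of its fingerprint is within $N/n^2$ of $\Pi$.

Moving one ball changes $P_{\rm col}(\lambda)$ by at most $2/n$. The Efron–Stein inequality bounds its variance by $2N/n^2$. Thus $P_{\rm col}(\lambda)-\Pi(\lambda)\to0$ in probability for each $\lambda$. Under both laws $|\lambda|$ has mean $N/n$, so partitions with $|\lambda|>M$ have mass at most $2t/M$. It follows that $\mathrm{TV}(P_{\rm col},\Pi)\to0$ in probability.

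**Step 3. The rows are far from $\Pi$.** It is enough to prove success along some further subsequence of any given subsequence. The laws $Q_n$ are tight because $\mathbb E_{Q_n}w=1$. So we may assume that $Q_n\to Q$, where $w\sim\mu$ under $Q$. We may also assume that the sorted law $\eta^{(n)}$ of $E$ converges to a distribution $\eta$.

The row fingerprints are independent, with laws $\Phi_t(z_x\otimes\eta^{(n)},\cdot)$. For each $\lambda$, therefore,
$$P_{\rm row}(\lambda)\to P(\lambda):=\mathbb E_{Q\otimes\eta}\Phi_t(z,\lambda)\quad\text{in probability.}$$

Suppose that $P$ satisfies all the identities (3). By Lemmas 1 and 2, $Q$ is Poisson. Lemma 3 then gives $\theta(\mu)=R(Q)\le\liminf H(L)$, contrary to the hypothesis.

So $P$ violates one of the identities. That identity is a polynomial equation in finitely many probabilities, and every possible $\Pi$ satisfies it. Hence there is $\delta>0$ such that $\mathrm{TV}(P_{\rm row},\Pi)\ge\delta$ with high probability. Together with Step 2, this proves part (a). ∎

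### Part (b)

Let $\nu$ be the intensity in Definition 1, and let $\bar\mu$ be the mean of $\mu$.

**Step 1. The construction.** For each row $x$, take an independent copy $(J_{x,l})_{l\ge1}$ of the ranked Poisson process, and give the pair $(x,l)$ weight $J_{x,l}$. If $\bar\mu<1$, also choose a uniform row $x^*$. Move the weight $J_{x^*,1}$ to a new pair $(x^*,0)$, and place an extra weight $(1-\bar\mu)n$ at $(x^*,1)$.

Let $Z$ be the total weight. By the law of large numbers, $Z/n\to1$ in probability. Condition on $Z>0$, let $p(x,l)$ be the weight of $(x,l)$ divided by $Z$, and let $E$ be constant. The row sums $\sum_lJ_{x,l}$ are independent with law $\mu$, so $\mu_n\to\mu$ in probability.

**Step 2. The entropy of the confounder.** Let $L'=\max(L,1)$. Gibbs' inequality and the law of large numbers give
$$H(L')\le\frac1Z\Big(\sum_x\sum_{l\ge1}J_{x,l}\log\frac1{r_l}+(1-\bar\mu)\,n\log\frac1{r_1}\Big)\longrightarrow H(r)\tag{6}$$
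in probability, because $r_1=\mathbb EJ_1+1-\bar\mu$. Also $H(L)\le H(L')+h(p(L=0))$, and $p(L=0)\to0$ in probability.

**Step 3. Symmetry.** The function $f$ assigns independent uniform columns to the weights. By colouring, the Poisson points contribute independent and identically distributed amounts to the $n^2$ cells. The extra weight, if present, lands in an independent uniform cell. So the table of weights has the same law as its transpose. Conditioning on $Z>0$ and dividing by $Z$ preserve this property. ∎

## C Proofs of Corollaries 1 and 2

**Corollary 1.** A uniform point of the simplex is obtained by normalizing the first $n$ terms of a sequence of independent $\mathrm{Exp}(1)$ variables. Almost surely its profile converges to $\mathrm{Exp}(1)$, together with all moments.

We have $\int_0^\infty(1-e^{-sa})e^{-a}a^{-1}da=\ln(1+s)$. So $\mathrm{Exp}(1)$ is the law of the sum of a Poisson process with intensity $e^{-a}a^{-1}da$. Call the corresponding Poisson law $Q^*$. A point at $a$ has rank $i$ when exactly $i-1$ points exceed it, which gives $\mathbb EJ_i=G_i$. Therefore $\theta(\mathrm{Exp}(1))=\theta^*$. This is finite because
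$$\sum_iiG_i=\int_0^\infty e^{-a}(1+\Lambda(a))\,da=1+\ln2.$$

The first claim now follows from Theorem 1(a) and dominated convergence. In the construction for Theorem 1(b), we have $\bar\mu=1$, and $p(X)$ is exactly uniform on the simplex. The event $H(L)>\theta$ has vanishing probability. On that event, replace $L$ by a constant. ∎

**Corollary 2.** Put $\alpha=\rho^{-1/2}$. Every limiting profile satisfies $\mu[\alpha,\infty)\ge d$. Suppose $\theta(\mu)<\infty$. Then one of the events $\sum_{i\ge2}J_i\ge\alpha/2$ and $J_1\ge\alpha/2$ has probability at least $d/2$.

In the first case, $1-r_1\ge\alpha d/4$. In the second case, $\nu[\alpha/2,\infty)\ge d/2$, so
$$\Pr(J_2\ge\alpha/2)\ge\Pr(\mathrm{Poi}(d/2)=2)\ge d^2/14.$$
In both cases $1-r_1\ge\alpha d^2/28$. By (5), $\theta(\mu)\ge h(\alpha d^2/28)$. The first claim follows by applying Theorem 1(a) along subsequences on which the profile converges.

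For the second claim, use the construction for Theorem 1(b) with $\mu=\mathrm{Poi}(2d)$, so that every point equals one. Then $r_i=\Pr(\mathrm{Poi}(2d)\ge i)\le(2d)^i/i!$ for $i\ge2$. Hence $\theta(\mu)=O(d^2\log(1/d))$. The fraction of rows with total weight one tends to $2de^{-2d}>d$, and each has probability $(1+o(1))/n$. Since $\rho>1$, Assumption 1 holds with high probability. ∎

## D Proof of Theorem 2

**Part (a).** Let $I$ be the rank of the value of $(L,E)$ in decreasing order of probability. Put $A=\ln n/(64\rho^2)$.

Suppose that $\Pr(I\le K)\le\sqrt{K/A}$ for every positive integer $K$. Then $\Pr(\log(A/I)\ge u)\le2^{-u/2}$ for all $u\ge0$, so $\mathbb E\log(A/I)<3$. By (4),
$$H(L)+H(E)>\log A-3>\log\log n-2\log\rho-10.$$
For $C\ge2\log\rho+10$, this contradicts the hypothesis. So there is a $K$ with $\delta:=\Pr(I\le K)>8\rho\sqrt{K/\ln n}$. In particular, $K<(\ln n)/64$.

Consider the $Kn$ balls $(x,i)$ with $i\le K$, allowing balls of mass zero. Each has mass at most $\rho/n$, and their average mass is $\delta/(Kn)$. Let $s=\lfloor\sqrt{K\ln n}/2\rfloor$, so that $s\ge\sqrt{K\ln n}/4$. A given column receives exactly $s$ of these balls with probability
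$$\binom{Kn}{s}n^{-s}\Big(1-\frac1n\Big)^{Kn-s}\ge(K/s)^se^{-2K}\ge e^{-s^2/K-2K}\ge n^{-9/32}.$$
Given this event, their total mass is at most $s\rho/n$ and has mean $s\delta/(Kn)>2\rho/n$. It therefore exceeds $\rho/n$ with conditional probability at least $1/s$. So for large $n$, each column has $p(y)>\rho/n$ with probability at least $n^{-1/2}$.

The bin loads of independently thrown balls with nonnegative weights are negatively associated [15]. Hence the probability that no column exceeds $\rho/n$ is at most $(1-n^{-1/2})^n\to0$. Since $\min_yp(y)\le1/n$, part (a) follows.

**Part (b).** Give each row an independent $\mathrm{Poi}(D\ln n)$ number of balls, all of equal mass. Let $L$ be the index of a ball within its row. For a large enough constant $D=D(\rho)$, Chernoff and union bounds show that, with high probability, every row has between $\rho^{-1/2}D\ln n$ and $\rho^{1/2}D\ln n$ balls. The ratio condition then holds, and $H(L)\le\log(\rho^{1/2}D\ln n)$. Symmetry follows from colouring, as in Appendix B. ∎

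## E Proof of Theorem 3

In the notation of Appendix A, $\theta_k$ is the infimum of $R(Q)$ over pairs $(Q,\eta)$ such that $w\sim\mathrm{Exp}(1)$, $H(\eta)\le c$, and $Q\otimes\eta$ satisfies (1) for $|\lambda|\le k$. The sequence is nondecreasing. Taking $a_1=w$ shows that $\theta_1=0$. Taking $Q=Q^*$ with constant noise shows that $\theta_k\le\theta^*$.

**Step 1. Convergence of $\theta_k$.** Suppose $\sup_k\theta_k<\theta'<\theta^*$. For each $k$, choose a $k$-feasible pair with $R\le\theta'$. By compactness, a subsequence converges to a pair $(Q,\eta)$, and Lemma 3 gives $R(Q)\le\theta'$. The functions $m_\lambda\le w^{|\lambda|}$ are uniformly integrable, so $Q\otimes\eta$ satisfies (1) for all $\lambda$. Lemmas 1(i) and 2 give $Q=Q^*$. This contradicts $R(Q^*)=\theta^*$.

**Step 2. The gap $\kappa/k^2$.** We move mass from the second atom of $Q^*$ to the first without changing any moment of degree at most $k$. The perturbation uses a classical sign pattern from $L^1$ polynomial approximation.

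Let $q\in\{k+2,k+3\}$ be odd. Define $\chi$ on $[-1,1]$ by $\chi(\cos\varphi)=\pm\,\mathrm{sign}(\sin q\varphi)$ for $\varphi\in[0,\pi]$, with the overall sign chosen below. This function is even. For $j\le k$, the function $\cos^j\varphi\sin\varphi$ is a sine polynomial of degree less than $q$. The Fourier series of $\mathrm{sign}(\sin q\varphi)$ contains only frequencies divisible by $q$. Hence
$$\int_0^1F(u)\chi(u)\,du=0\quad\text{for every even polynomial }F\text{ of degree at most }k.\tag{7}$$
Let $q'=(q-1)/2$. Integrating between consecutive sign changes gives
$$\Big|\int_0^1u\chi(u)\,du\Big|=\frac12\Big|\frac{1+(-1)^{q'}}2+\sum_{j=1}^{q'}(-1)^j\cos\frac{2\pi j}q\Big|=\frac{\sec(\pi/q)-1}4\ge\frac{\pi^2}{8q^2}.\tag{8}$$
The second equality is the Dirichlet kernel identity at the angle $\pi+2\pi/q$. Choose the sign of $\chi$ to make this integral positive.

Let $\mathcal A$ be the event that exactly two atoms lie in $[1,\infty)$, and that they are $a_1=\sigma+u$ and $a_2=\sigma-u$ with $\sigma\in[2,3]$ and $u\in[0,1]$. Put
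$$g=1_{\mathcal A}\,a_1a_2\,\chi(u)/9,\qquad dQ=(1+g)\,dQ^*.$$
Note that $|g|\le1$. Under $Q^*$, the atoms below one are independent of the others. On the event that exactly two atoms lie in $[1,\infty)$, those two have density $e^{-\Lambda(1)}e^{-a_1-a_2}/(a_1a_2)$. For integrable $F$, therefore,
$$\mathbb E_{Q^*}[gF]=\frac{2e^{-\Lambda(1)}}9\;\mathbb E\int_2^3e^{-2\sigma}\int_0^1F\,\chi(u)\,du\,d\sigma,$$
where the expectation on the right is over the atoms below one.

Fix $\sigma$ and these small atoms. Functions of $w$, and the atoms $a_i$ with $i\ge3$, do not depend on $u$. Each $m_\lambda$ is an even polynomial in $u$ of degree at most $|\lambda|$. By (7), $Q$ is a probability law with $w\sim\mathrm{Exp}(1)$, and it satisfies (1) for $|\lambda|\le k$. So $Q$ is $k$-feasible with constant noise.

By (7) and (8), the mean atoms of $Q$ are $(G_1+\gamma,\ G_2-\gamma,\ G_3,\dots)$, where $\gamma\ge\kappa_0/k^2$ for an absolute constant $\kappa_0>0$. Gibbs' inequality gives
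$$\theta_k\le R(Q)\le\sum_i\mathbb E_Qa_i\log\frac1{G_i}=\theta^*-\gamma\log\frac{G_1}{G_2}.$$
Since $G_1>G_2$, this is the claimed gap.

**Step 3. The upper bound (a).** Choose $t=t_n\to0$ with $nt^k\to\infty$ and $tn\le N/2$. We use $\mathrm{Poi}(tn)$ samples, which is at most $N$ with high probability.

For $1\le|\lambda|\le k$, let $T^{\rm row}_\lambda$ count the ordered tuples of distinct cells that lie in a common row and have counts $\lambda_1,\dots,\lambda_v$. Set
$$\hat M^{\rm row}_\lambda=\frac{\lambda!\,T^{\rm row}_\lambda}{nt^{|\lambda|}},\qquad \Delta^{\rm row}=\max_{1\le|\lambda|\le k}\Big|\hat M^{\rm row}_\lambda-\prod_s\hat M^{\rm row}_{(\lambda_s)}\Big|.$$
Define the column statistics in the same way. The test outputs $X\to Y$ if $\Delta^{\rm col}<\Delta^{\rm row}$, and $Y\to X$ otherwise.

As in Appendix C, we may fix a sequence of models whose profiles converge to $\mathrm{Exp}(1)$ with all moments. As in Appendix B, we may pass to a subsequence with $Q_n\to Q$ and $\eta^{(n)}\to\eta$. Then $H(\eta)\le c$ and $R(Q)\le\theta<\theta_k$. So the numbers $M_\lambda=\mathbb E_{Q\otimes\eta}m_\lambda$ violate (1) for some $|\lambda|\le k$.

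The expected number of merges is at most $n^{-1}\sum_x(tw_x)^2\to0$. We may therefore count balls instead of cells.

*Rows.* The mean contribution of row $x$ to $T_\lambda^{\rm row}$ lies between $e^{-tw_x}$ and $1$ times $t^{|\lambda|}m_\lambda(z_x\otimes\eta^{(n)})/\lambda!$. Uniform integrability gives $\mathbb E\hat M^{\rm row}_\lambda\to M_\lambda$.

The contribution of row $x$ is at most the number of ordered lists of $|\lambda|$ distinct samples in that row. The row has $\mathrm{Poi}(tw_x)$ samples, so the second moment of its contribution is $O\big((tw_x)^{|\lambda|}+(tw_x)^{2|\lambda|}\big)$. The rows are independent. Thus $\mathrm{Var}\,\hat M_\lambda^{\rm row}=O(1/(nt^{|\lambda|}))\to0$, and $\Delta^{\rm row}$ converges in probability to a positive number.

*Columns.* The row estimate for $\lambda=(j)$ shows that $j!B_j/(nt^j)\to M_{(j)}$ in probability for $j\le k$. Condition on the counts. There are $\prod_s(B_{\lambda_s}-O(1))$ ordered tuples of distinct balls with counts $\lambda_1,\dots,\lambda_v$. Each lies in one column with probability $n^{1-v}$. So the conditional mean of $\hat M_\lambda^{\rm col}$ tends to $\prod_sM_{(\lambda_s)}$.

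Disjoint tuples give independent events. Consider two overlapping tuples whose union consists of $v'$ balls with total count $s'\ge|\lambda|$. Both events occur with probability $n^{1-v'}$. There are boundedly many overlap patterns, and each has $O(n^{v'}t^{s'})$ such pairs with high probability. So the conditional variance of $T_\lambda^{\rm col}$ is $O(nt^{|\lambda|})$. It follows that $\Delta^{\rm col}\to0$ in probability, and the test succeeds.

**Step 4. The lower bound (b).** We may assume $N\to\infty$. Choose a $(k-1)$-feasible pair $(Q,\eta)$ with $R(Q)<\theta$. Draw $z_1,\dots,z_n$ independently from $Q$. Put $Z=\sum_xw_x$, let $p(x,l)=a_{x,l}/Z$, and let $E\sim\eta$.

Then $p(X)$ is uniform on the simplex. As in (6), $H(L)\le\theta$ with high probability. On the remaining event we make $L$ constant, which changes the error by $o(1)$.

Let $Q'$ be the Poisson law without dust whose intensity is the mean counting measure of the atoms of $Q\otimes\eta$. Each $S_j$ has the same finite mean under $Q'$ and $Q\otimes\eta$. By (1), $w$ has finite moments under $Q'$, and the two laws agree on $\mathbb Em_\lambda$ for all $|\lambda|<k$.

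Put $t=2N/n$. Consider the following experiment for either law. Draw $n$ independent rows, give each atom $a$ a $\mathrm{Poi}(ta)$ count, and send each atom to an independent uniform column. The resulting table of counts is obtained from the $n$ independent fingerprints of atom counts by the same randomized map under both laws.

We compare the two fingerprint laws using (2). For $|\lambda|<k$, expand $e^{-tw}$ through degree $k-1-|\lambda|$. Each resulting term $w^im_\lambda$ is a linear combination of functions $m_{\lambda'}$ with $|\lambda'|<k$, so it has the same mean under both laws. The remainder is at most $t^k\,\mathbb Ew^k$. The total probability of $|\lambda|\ge k$ is also at most $t^k\,\mathbb Ew^k$. Thus the fingerprint laws are within $O(t^k)$ in total variation, and the laws of the two tables are within $O(nt^k)=o(1)$.

By colouring, the table under $Q'$ has the same law as its transpose. So the table under $Q\otimes\eta$ is within $o(1)$ of its own transpose in total variation.

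Given the model and $f$, this last table records $\mathrm{Poi}(tZ)$ independent samples from $p(x,y)$. Since $Z/n\to1$, it contains at least $N$ samples with high probability. List them in random order and keep the first $N$. This operation commutes with transposition. Hence exchanging the names $X$ and $Y$ changes the law of $N$ samples by $o(1)$ in total variation, and every test has error at least $1/2-o(1)$. ∎

## F Proof of Proposition 1

Choose a state $x^*$ with $0<p(x^*)\le1/(dn)$. Let $L=0$ when $X\ne x^*$, and let $L$ be uniform on $[n]$ when $X=x^*$. Then
$$H(L)=h(p(x^*))+p(x^*)\log n=O(\log(n)/n).$$

There are fewer than $2n$ balls of positive mass. A column receives at least $s$ of them with probability at most $2^s/s!$. So with high probability, every column receives at most $K=\lfloor\log n\rfloor$ balls. On this event,
$$\mathrm{MEC}(Y|X)\ge\max_xH(Y|X=x)\ge\log(n/K).$$

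Li [16] proved that any finite family of distributions has a coupling whose entropy is at most $2$ bits more than the entropy of their greatest lower bound in the majorization order. Each $p(X|y)$ has at most $K$ states, so it majorizes the uniform distribution on $K$ states. The same is then true of the greatest lower bound. Therefore
$$\max_yH(X|Y=y)\le\mathrm{MEC}(X|Y)\le\log K+2.$$

Finally, $H(Y)\le H(X)+H(L)=H(X)+o(1)$. For large $n$, all three scores are thus smaller in the direction $Y\to X$. ∎
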